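\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bd}{blockdiag}

\begin{document}
\title{\bf CONTROLLABILITY OF HETEROGENEOUS NETWORKED SYSTEMS OVER ARBITRARY TOPOLOGIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Networks of linear time invariant (LTI) nodes of several types are studied over an arbitrary directed and weighted topology. The necessary and sufficient controllability condition of Ajayakumar and George is extended so that neither their commutation hypothesis nor their hypothesis on Jordan blocks is needed. It is then proved that, under two rank assumptions, controllability for almost all node state matrices is equivalent to a single condition on the network. Let $\ell$ be the number of nodes without input, $\nu$ the largest number of nodes of one type, and $\theta=\max\{1,\lceil \ell/2\rceil\}$. The assumptions are that the inner coupling matrix has rank at least $\theta$ and that the input matrix of each driven node has rank at least $\min\{\theta,\nu\}$. Both bounds are optimal in the worst case. Bounds adapted to the given network are also derived and are applied to rings of prime length.
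\end{abstract}

\section{Introduction}
A system is controllable, in the sense of \citet{kalman}, if an input can move it between any two states in finite time. For one LTI system this is decided by the Popov--Belevitch--Hautus (PBH) test \citep{hautus}. A network of $N$ nodes of dimension $n$ is itself an LTI system, but a test of order $Nn$ does not show whether a loss of controllability comes from the topology or from the nodes. One therefore looks for conditions that treat the two separately.

Series and parallel connections were analysed by \citet{gilbert}. For general networks of identical multi-input-multi-output nodes, \citet{wang} gave a criterion in terms of matrix equations. \citet{hao18} and \citet{xue} obtained eigenvector conditions for diagonalizable topologies, and \citet{hao19} treated identical nodes over non-diagonalizable topologies by generalized Jordan chains. For heterogeneous nodes, criteria derived from the PBH test were given by \citet{zhou}, \citet{xiang} and \citet{thomas}. The work closest to ours is that of \citet{ag}, whose Theorem 4.2 reduces the heterogeneous problem to eigenvectors of $n\times n$ matrices. It rests on two hypotheses. A transformation of the topology matrix to Jordan form must commute with the node dynamics, and the inner coupling matrix must annihilate the left eigenvectors attached to nontrivial Jordan blocks. Distinct input matrices over triangularizable topologies were later considered by \citet{ag23}.

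A second line of research, begun by \citet{lin}, asks for controllability for almost all values of the parameters. \citet{zhang} did this for networks whose links have independent free weights. \citet{cowan} observed that independent self-dynamics at scalar nodes remove the obstructions other than inaccessibility, and \citet{zhao14} showed that this fails when nodes share their dynamics. For fixed weights, symmetries and equitable partitions give necessary conditions \citep{rahmani,zhao22}. \citet{murota} obtained another necessary condition from families of invariant subspaces inside the nodes. These conditions are not sufficient in general.

In this paper the weights are fixed and arbitrary, and nodes of the same type share a state matrix. We first remove both hypotheses of \citet{ag} and allow distinct input matrices (Theorem \ref{exact}). This step is an elementary elimination, and the reduction in size that it gives depends on the network. Our main result, Theorem \ref{main}, removes the node dynamics from the test. Let $\W\subseteq\R^N$ be the smallest subspace that contains the unit vectors of the driven nodes and is invariant under the topology matrix and the projections onto the types. For \emph{every} inner coupling matrix and \emph{all} input matrices satisfying the rank bounds stated in the abstract, the controllable subspace equals $\W\otimes\R^n$ for almost all state matrices. Theorem \ref{sharp} shows that neither bound can be lowered in general. To our knowledge, this criterion and its rank thresholds are new. The proof studies the components of a determinantal hypersurface through a group action and through triangular matrices, an idea that we take from the work of \citet{hkv} on square pencils. Their irreducibility theorem is not used.

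Section 2 collects notation and known facts, and Section 3 describes the model. Section 4 contains the results, with proofs and examples. Section 5 concludes.

\section{Preliminaries}
The symbol $e_i$ stands for the $i$th unit row vector, $\otimes$ for the Kronecker product and $\sigma(M)$ for the spectrum of $M$. Norms are Euclidean norms and their operator norms. The \emph{leading form} of a polynomial is its homogeneous part of highest degree; the leading form of a product is the product of the leading forms. A property holds for \emph{almost all} points of a real vector space if it holds outside the zero set of a nonzero polynomial.

\begin{lemma}[\citealp{hautus}]\label{pbh}
A pair $(F,G)$ is controllable if and only if $zG\neq0$ for every complex left eigenvector $z$ of $F$.
\end{lemma}

\begin{lemma}[see \citealp{shaf}]\label{geom}
The following hold over $\CC$, in the Zariski topology.
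\begin{enumerate}
\item Products and nonempty open subsets of irreducible varieties are irreducible. Finitely many nonempty open subsets of an irreducible variety have a common point, and a proper closed subset has smaller dimension.
\item The closure of the image of a variety $Z$ under a regular map has dimension at most $\dim Z$, and is irreducible if $Z$ is.
\item The irreducible components of the zero set of a nonconstant polynomial are the zero sets of its irreducible factors. They have codimension one.
\end{enumerate}
\end{lemma}

We also use the classical fact that the determinant of a matrix of independent variables is an irreducible polynomial.

\section{Model formulation}
Let the nodes $1,\dots,N$ be divided into $k$ nonempty types, and let $\tau(i)$ be the type of node $i$. The dynamics are
\begin{equation}\label{node}
\dot x_i=A_{\tau(i)}x_i+\sum_{j=1}^Nc_{ij}Hx_j+d_iB_iu_i,\qquad i=1,\dots,N,
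\end{equation}
with state matrices $A_1,\dots,A_k\in\R^{n\times n}$, inner coupling matrix $H\in\R^{n\times n}$ and input matrices $B_i\in\R^{n\times m}$. The real number $c_{ij}$ is the weight of the edge from $j$ to $i$. Node $i$ is \emph{driven} if $d_i=1$, and otherwise $d_i=0$. The model of \citet{ag} is the case $B_i=B$, with nodes grouped according to their state matrices.

Put $C=[c_{ij}]$ and $D=\operatorname{diag}\{d_1,\dots,d_N\}$. Let $P_a$ be the diagonal projection onto the nodes of type $a$, and set
\[
N_a=\rank P_a,\qquad \nu=\max_aN_a,\qquad \ell=N-\rank D .
\]
The triple $(C,D,\tau)$ is called the \emph{network}. Stacking the states and the inputs gives
\begin{equation}\label{sys}
\dot x=Fx+Gu,\qquad F=\sum_{a=1}^kP_a\otimes A_a+C\otimes H,\qquad G=\bd\{d_iB_i\}.
\end{equation}

Let $\W$ be the smallest subspace of $\R^N$ that contains the columns of $D$ and is invariant under $C,P_1,\dots,P_k$. It is found from the column space of $D$ by at most $\ell$ repetitions of $V\mapsto V+CV+\sum_aP_aV$. For $k=1$, the condition $\W=\R^N$ says that $(C,D)$ is controllable. For $k=N$, it says that every node can be reached from a driven node.

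A subspace $Q\subseteq\CC^{1\times N}$ is called \emph{graded} if $QP_a\subseteq Q$ for all $a$, and \emph{invariant} if $QC\subseteq Q$. The subspace $Q_0=\{v:vD=0\}$ is graded and has dimension $\ell$. Its largest graded invariant subspace is the annihilator of $\W$. Hence
\begin{equation}\label{dual}
\W=\R^N\iff Q_0\text{ contains no nonzero graded invariant subspace.}
\end{equation}

\section{Main Results}
\subsection{Controllability in a General Network Topology}
We begin with the left eigenvectors of $F$. Call a nonsingular $T\in\CC^{N\times N}$ \emph{admissible} if each of its rows is supported on one type and $J=TCT^{-1}$ is block upper triangular, say with $p\geq1$ diagonal blocks.

An admissible matrix whose blocks cannot be split further is obtained as follows. Take a maximal chain $\CC^{1\times N}=V_1\supset\dots\supset V_{p+1}=0$ of graded invariant subspaces. As the $i$th group of rows of $T$, take vectors supported on single types that form a basis of $V_i$ modulo $V_{i+1}$.

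If $T$ is admissible and its $j$th row has type $a_j$, then
\begin{align*}
\tilde F=(T\otimes I)F(T^{-1}\otimes I)&=\bd\{A_{a_1},\dots,A_{a_N}\}+J\otimes H\\
&=\bd\{F_1,\dots,F_p\}+E,
\end{align*}
where $E$ is strictly upper triangular with respect to the $p$ blocks. When $J$ is triangular with diagonal $\lambda_1,\dots,\lambda_N$, we can take $p=N$ and $F_i=A_{a_i}+\lambda_iH$.

Fix $\mu\in\CC$ and put $M_i=\mu I-F_i$. Let the rows of $\Xi_i$ and the columns of $\Psi_i$ be bases, possibly empty, of the left and right kernels of $M_i$. Let $R_i$ be any matrix with $M_iR_iM_i=M_i$. Denote by $M,\Xi,\Psi,R$ the corresponding block diagonal matrices, and define
\begin{equation}\label{gamma}
S=\sum_{j=0}^{p-1}(ER)^j,\qquad \Gamma(\mu)=\Xi SE\Psi,\qquad \Phi(\mu)=\Xi S(T\otimes I)G .
\end{equation}
The order of the square matrix $\Gamma(\mu)$ is the sum of the geometric multiplicities of $\mu$ in $F_1,\dots,F_p$.

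\begin{theorem}\label{eig}
Let $T$ be admissible. Then $\sigma(F)=\bigcup_i\sigma(F_i)$. For $\mu\in\sigma(F)$, the map $\alpha\mapsto\alpha\Xi S(T\otimes I)$ is an isomorphism from the left kernel of $\Gamma(\mu)$ onto the left eigenspace of $F$ for $\mu$.
\end{theorem}
\begin{proof}
The first assertion follows from the form of $\tilde F$. For row vectors $w,b$ we claim that
\[
wM=b\iff b\Psi=0\ \text{ and }\ w=bR+\alpha\Xi\text{ for some }\alpha .
\]
Indeed, $b\Psi=0$ holds exactly when $b$ lies in the row space of $M$. In that case $bRM=b$, so the solutions are $bR$ plus the left kernel of $M$.

The equation $w\tilde F=\mu w$ reads $wM=wE$. By the claim, it is equivalent to $wE\Psi=0$ together with $w(I-ER)=\alpha\Xi$ for some $\alpha$. Since $(ER)^p=0$, we have $(I-ER)^{-1}=S$. The two conditions thus become $w=\alpha\Xi S$ and $\alpha\Gamma(\mu)=0$. Finally, $\Xi S$ has full row rank, and $w\mapsto w(T\otimes I)$ maps the left eigenspace of $\tilde F$ bijectively onto that of $F$.
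\end{proof}

This gives a criterion that needs no assumption on the data.

\begin{theorem}\label{exact}
Let $T$ be admissible. The system \eqref{sys} is controllable if and only if $[\,\Gamma(\mu)\ \ \Phi(\mu)\,]$ has full row rank for every $\mu\in\bigcup_i\sigma(F_i)$.
\end{theorem}
\begin{proof}
By Theorem \ref{eig}, a left eigenvector $z$ for $\mu$ with $zG=0$ exists exactly when some $\alpha\neq0$ satisfies $\alpha\Gamma(\mu)=0$ and $\alpha\Phi(\mu)=0$. Now apply Lemma \ref{pbh}.
\end{proof}

The theorem of Ajayakumar and George is a case in which $\Gamma$ vanishes.

\begin{corollary}[\citealp{ag}]\label{old}
Let $B_i=B$. Suppose that $TCT^{-1}$ is in Jordan form with diagonal $\lambda_1,\dots,\lambda_N$, and that $T\otimes I$ commutes with $\bd\{A_{\tau(i)}\}$. Put $F_i=A_{\tau(i)}+\lambda_iH$. Suppose also that $\xi H=0$ for all left eigenvectors $\xi$ of $F_i$ whenever $i$ belongs to a Jordan block of order at least two. Then \eqref{sys} is controllable if and only if
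\begin{enumerate}
\item $e_iTD\neq0$ for every $i$;
\item every pair $(F_i,B)$ is controllable; and
\item for every $\mu$ shared by several $F_i$, the vectors $(e_iTD)\otimes(\xi B)$, with $1\le i\le N$ and $\xi$ a row of $\Xi_i$, are linearly independent.
\end{enumerate}
\end{corollary}
\begin{proof}
Merge types with equal state matrices. Commutation gives $T_{ij}(A_{\tau(j)}-A_{\tau(i)})=0$, so $T$ is admissible with $p=N$. The hypothesis on Jordan blocks gives $\Xi E=0$. Hence $\Xi S=\Xi$ and $\Gamma(\mu)=0$, and the rows of $\Phi(\mu)$ are the vectors $(e_iTD)\otimes(\xi B)$. The rows with a given index $i$ are independent for all $\mu$ exactly when conditions 1 and 2 hold for that $i$. The remaining requirement is condition 3.
\end{proof}

\begin{example}
Take two nodes of different types, with $H=I_2$, $D=\operatorname{diag}\{0,1\}$ and
\[
C=A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\0\end{bmatrix}.
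\]
Let $T=I$. The only eigenvalue is $0$. With $\Xi_1=e_2$, $\Xi_2=e_1$, $\Psi_1=e_1^T$, $\Psi_2=e_2^T$ and $R_i=-A_i^T$, we find
\[
[\,\Gamma(0)\ \ \Phi(0)\,]=\begin{bmatrix}0&1&0&0\\0&0&0&1\end{bmatrix}.
\]
The system is controllable although $e_1TD=0$. So the conditions of Corollary \ref{old} are not valid without its hypothesis on Jordan blocks.
\end{example}

\begin{remark}\label{cycle}
If an admissible $T$ makes $J$ triangular, then $P_{b_1}CP_{b_2}C\cdots P_{b_s}C$ has trace zero whenever the types $b_1,\dots,b_s$ are not all equal. With nonnegative weights, a directed cycle through two types makes such a trace positive. Corollary \ref{old} therefore excludes every network with nonnegative weights that has a feedback loop through nodes with different state matrices. Theorem \ref{exact} covers these networks, but its blocks may be large, and for $p=1$ it is the PBH test. The next subsection needs no decomposition of $C$.
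\end{remark}

\subsection{Controllability from the Network Alone}
We now fix the network, $H$ and the $B_i$, and let $(A_1,\dots,A_k)$ vary. For $y\in\CC^k$ and $Y=(Y_1,\dots,Y_k)\in(\CC^{n\times n})^k$, put
\[
L(y)=\sum_ay_aP_a-C,\qquad \LL(Y)=\sum_aP_a\otimes Y_a-C\otimes H .
\]
Thus $\mu I-F=\LL(\mu I-A_1,\dots,\mu I-A_k)$. Let $K(y)$ be the left kernel of $L(y)$. The leading form of $\det L$ is $\prod_ay_a^{N_a}$, so every divisor of $\det L$ has a monomial as its leading form.

Starting from $Q_0$, define
\[
Q_j'=\{v:vC^q\in Q_j\text{ for all }q\geq0\},\qquad Q_{j+1}=\{v:vP_a\in Q_j'\text{ for all }a\}.
\]
So $Q_j'$ is the largest invariant subspace of $Q_j$, and $Q_{j+1}$ is the largest graded subspace of $Q_j'$. For positive integers $\theta,\gamma$, call $y$ a \emph{$(\theta,\gamma)$-point} if
\begin{equation}\label{good}
\dim K(y)\leq\gamma,\qquad \dim\bigl(K(y)\cap Q_j\bigr)\leq\max\{0,\theta-1-j\}\quad\text{for all }j\geq0 .
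\end{equation}

The aim is to show that $[\,\LL(Y)\ \ G\,]$ loses rank only in codimension at least two. Lemma \ref{points} finds $(\theta,\gamma)$-points on every component of $\det L=0$. Lemma \ref{extend} extends them to triangular matrices, and Lemma \ref{codim} draws the conclusion.

\begin{lemma}\label{points}
Suppose that $\W=\R^N$.
\begin{enumerate}
\item If $Q_j\neq0$, then $\dim Q_j\leq\ell-2j$.
\item Every nonconstant divisor $\phi$ of $\det L$ vanishes at a $(\theta,\nu)$-point, where $\theta=\max\{1,\lceil\ell/2\rceil\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Q_{j+1}\neq0$, then $Q_j'$ is a nonzero invariant subspace of $Q_0$. By \eqref{dual} it is not graded. Both inclusions $Q_{j+1}\subseteq Q_j'\subseteq Q_j$ are therefore strict, which proves the first part.

For the second part, choose $a$ such that $y_a$ occurs in the leading monomial of $\phi$, and substitute $y_b=t$ for all $b\neq a$. The resulting polynomial in $(y_a,t)$ still involves $y_a$. So for every large real $t$ there is a zero $y$ of $\phi$ with $y_b=t$ for $b\neq a$. Write $K=K(y)$. For $v\in K$, multiplying $vL(y)=0$ by $I-P_a$ gives $tv(I-P_a)=vC(I-P_a)$. Hence
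\begin{equation}\label{est}
\|v(I-P_a)\|\leq t^{-1}\|C\|\,\|v\|\qquad(v\in K).
\end{equation}
For $t>\|C\|$, the map $v\mapsto vP_a$ is thus injective on $K$, and $\dim K\leq N_a\leq\nu$.

Fix one of the finitely many $j$ with $Q_j\neq0$. Put
\[
\Omega=\{v\in Q_j:vC\in Q_j\},\qquad \Omega_1=\{v\in\Omega:v=vP_a\},
\]
and choose a complement $\Omega_2$ of $\Omega_1$ in $\Omega$. These spaces do not depend on $t$. We make four observations.
\begin{itemize}
\item $\Omega\neq Q_j$, because $Q_j$ is not invariant, by \eqref{dual}.
\item $K\cap Q_j\subseteq\Omega$, because $vC=\sum_by_bvP_b$ on $K$ and $Q_j$ is graded.
\item $K\cap\Omega_1=0$. A vector in this intersection satisfies $v=vP_a$ and $vC=y_av$, so it spans a graded invariant subspace of $Q_0$.
\item $K\cap\Omega_2=0$ for large $t$. The map $v\mapsto v(I-P_a)$ is injective on $\Omega_2$, so $\|v(I-P_a)\|\geq\varepsilon\|v\|$ there for some $\varepsilon>0$. Compare with \eqref{est}.
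\end{itemize}
Consequently $d=\dim(K\cap Q_j)$ satisfies $d\leq\dim\Omega_2$ and $d\leq\dim\Omega_1$. Adding these gives
\[
2d\leq\dim\Omega\leq\dim Q_j-1\leq\ell-2j-1 .
\]
Since $d$ is an integer, $d\leq\lceil\ell/2\rceil-1-j$. Thus \eqref{good} holds for large $t$.
\end{proof}

\begin{lemma}\label{extend}
Let $y$ be a $(\theta,\gamma)$-point, and let $H=\bd\{I_h,0\}$ with $h\geq\theta$. There are upper triangular matrices $Y_a$ with $(Y_a)_{11}=y_a$ such that the left kernel $\mathcal K$ of $\LL(Y)$ has the following properties. Its dimension is at most $\gamma$, and every nonzero $z=\sum_{i=1}^nv_i\otimes e_i\in\mathcal K$ has $v_i=0$ for all $i>\theta$ and $v_iD\neq0$ for some $i$.
\end{lemma}
\begin{proof}
For upper triangular $Y_a$, the equation $z\LL(Y)=0$ reads
\[
\sum_{s\leq i}\sum_a(Y_a)_{si}\,v_sP_a=H_{ii}\,v_iC,\qquad i=1,\dots,n .
\]
For $i\geq2$ we take $(Y_a)_{ii}=t_i$ for all $a$, with $t_i\notin\sigma(C)\cup\{0\}$. For $i>\theta$ we set the other entries of column $i$ equal to zero, which forces $v_i=0$. The remaining equations say that $v_1\in K(y)$ and
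\begin{equation}\label{rec}
v_{i+1}=-\sum_{s\leq i}\sum_a(Y_a)_{s,i+1}\,v_sP_a\,(t_{i+1}I-C)^{-1},\qquad1\leq i<\theta .
\end{equation}
So $\dim\mathcal K=\dim K(y)\leq\gamma$. Once the first $i$ columns of the $Y_a$ are chosen, $v_1,\dots,v_i$ are linear functions of $v_1$, and we can define
\[
K_{i,j}=\{v_1\in K(y):v_1,\dots,v_i\in Q_j\}.
\]
These spaces decrease in both indices. We choose the columns successively so that
\begin{equation}\label{ind}
\dim K_{i,j}\leq\max\{0,\theta-i-j\}\quad\text{for all }j\geq0 .
\end{equation}
For $i=1$ this is \eqref{good}. Assume \eqref{ind} for some $i<\theta$.

If $K_{i,j}=K_{i,j+1}$, then any choice of column $i+1$ gives $K_{i+1,j}\subseteq K_{i,j+1}$, and the bound for $(i+1,j)$ follows.

There are only finitely many other $j$, because $K_{i,j}=0$ for $j\geq\theta$. For each of them fix $v_1\in K_{i,j}\setminus K_{i,j+1}$. Then $v_s\notin Q_{j+1}$ for some $s\leq i$, so $v_sP_aC^q\notin Q_j$ for some $a$ and $q$. The expansion $(tI-C)^{-1}=\sum_{q\ge0}t^{-q-1}C^q$ shows that $v_sP_a(tI-C)^{-1}\notin Q_j$ for large $t$. By \eqref{rec}, the requirement $v_{i+1}\notin Q_j$ for this $v_1$ therefore defines a nonempty Zariski open set of values of $t_{i+1}$ and of the entries $(Y_a)_{s,i+1}$. Choose a point common to these open sets. Then $K_{i+1,j}$ is a proper subspace of $K_{i,j}$ for each of these $j$, and the bound for $(i+1,j)$ follows again.

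At $i=\theta$ we obtain $K_{\theta,0}=0$. This is the last assertion of the lemma.
\end{proof}

\begin{lemma}\label{codim}
Suppose that every nonconstant divisor of $\det L$ vanishes at a $(\theta,\gamma)$-point. If $\rank H\geq\theta$ and $\rank B_i\geq\min\{\theta,\gamma\}$ for every driven node $i$, then \eqref{sys} is controllable for almost all $(A_1,\dots,A_k)$.
\end{lemma}
\begin{proof}
Consider the algebraic set
\[
Z=\bigl\{Y\in(\CC^{n\times n})^k:\rank[\,\LL(Y)\ \ G\,]<Nn\bigr\}.
\]
We claim that $Z$ is empty or has codimension at least two. This implies the lemma. Indeed, by Lemma \ref{pbh}, every uncontrollable tuple lies in the image of $\CC\times Z$ under $(\mu,Y)\mapsto(\mu I-Y_a)_a$. By Lemma \ref{geom}, a nonzero complex polynomial vanishes on this image. Its real or imaginary part is a nonzero real polynomial vanishing on all real uncontrollable tuples.

For nonsingular $U,V$, the substitution $(Y_a,H,B_i)\mapsto(UY_aV,UHV,UB_i)$ preserves the rank that defines $Z$. In proving the claim we may thus assume that $H=\bd\{I_h,0\}$ with $h\geq\theta$. Since $Z\subseteq\{\det\LL=0\}$, it suffices to find, for each irreducible factor $f$ of $\det\LL$, a point of $Z_f=\{f=0\}$ outside $Z$.

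\medskip\noindent\textbf{(A triangular point of $Z_f$)}
The leading form of $\det\LL$ is $\prod_a(\det Y_a)^{N_a}$. Hence that of $f$ is $c\prod_a(\det Y_a)^{\beta_a}$, with $c\neq0$ and some $\beta_a>0$. Restrict to upper triangular tuples, and write $y^{(i)}=((Y_a)_{ii})_a$. There
\[
\det\LL(Y)=\prod_{i\leq h}\det L(y^{(i)})\ \prod_{i>h}\prod_a\bigl(y^{(i)}_a\bigr)^{N_a}.
\]
The restriction of $f$ divides this nonzero polynomial. By unique factorization it has the form $\prod_i\phi_i(y^{(i)})$, where $\phi_1$ divides $\det L$. Its leading form is $c\prod_i\prod_a(y_a^{(i)})^{\beta_a}$, so $\phi_1$ is not constant. Take a $(\theta,\gamma)$-point $y$ with $\phi_1(y)=0$, and let $Y$ and $\mathcal K$ be given by Lemma \ref{extend}. Then $Y\in Z_f$.

\medskip\noindent\textbf{(Moving the point inside $Z_f$)}
For $U_1\in GL_h(\CC)$ and $U_2\in\CC^{h\times(n-h)}$, put
\[
U=\begin{bmatrix}U_1&U_2\\0&I\end{bmatrix},\qquad V=\begin{bmatrix}U_1&0\\0&I\end{bmatrix}.
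\]
For any tuple $X$, let $X^U=(U^{-1}X_aV)_a$. Since $UH=HV$,
\[
\LL(X^U)=(I\otimes U^{-1})\LL(X)(I\otimes V).
\]
The closure of the set of all $X^U$ with $X\in Z_f$ is irreducible, lies in $\{\det\LL=0\}$ and contains $Z_f$. It therefore equals $Z_f$. In particular $Y^U\in Z_f$ for all $U$. The left kernel of $\LL(Y^U)$ is $\mathcal K(I\otimes U)$.

\medskip\noindent\textbf{(Choice of $U$)}
Write $z\in\mathcal K$ by nodes as $z=(z_1,\dots,z_N)$ with $z_i\in\CC^{1\times n}$. For a driven node $i$, the space $\mathcal K_i=\{z_i:z\in\mathcal K\}$ lies in the span of $e_1,\dots,e_\theta$, and
\[
\dim\mathcal K_i\leq\min\{\theta,\gamma\}\leq\rank B_i .
\]
On $\mathcal K_i$, the matrix $U$ acts through its first $h$ rows $[\,U_1\ \ U_2\,]$. Some $h\times n$ matrix maps $\mathcal K_i$ injectively into a complement of the left kernel of $B_i$. So injectivity of $z_i\mapsto z_iUB_i$ on $\mathcal K_i$ is a nonempty Zariski open condition on $[\,U_1\ \ U_2\,]$. Choose $U$ with $U_1$ nonsingular so that this holds at all driven nodes.

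By Lemma \ref{extend}, every nonzero $z\in\mathcal K$ has $z_i\neq0$ at some driven node. Hence $z(I\otimes U)G\neq0$. Thus $Y^U\in Z_f\setminus Z$, which proves the claim.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $(C,D,\tau)$ be any network, and put $\theta=\max\{1,\lceil\ell/2\rceil\}$. The controllable subspace of \eqref{sys} is always contained in $\W\otimes\R^n$. Fix any $H$ and $B_i$ with
\begin{equation}\label{ranks}
\rank H\geq\theta,\qquad \rank B_i\geq\min\{\theta,\nu\}\quad\text{for every driven node }i .
\end{equation}
Then the controllable subspace equals $\W\otimes\R^n$ for almost all $(A_1,\dots,A_k)$. In particular, under \eqref{ranks} the following are equivalent:
\begin{enumerate}
\item the system is controllable for some $(A_1,\dots,A_k)$;
\item the system is controllable for almost all $(A_1,\dots,A_k)$;
\item $\W=\R^N$.
\end{enumerate}
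\end{theorem}
\begin{proof}
\textbf{(Necessary part)} The space $\W\otimes\R^n$ contains the columns of $G$ and is invariant under $C\otimes H$ and every $P_a\otimes A_a$. It therefore contains the controllable subspace.

\textbf{(Sufficiency part)} If $\W=\R^N$, Lemmas \ref{points} and \ref{codim} give controllability for almost all $(A_1,\dots,A_k)$. This proves the equivalence.

For general $\W$ we may assume $D\neq0$, since otherwise both spaces are zero. As $\W=\bigoplus_aP_a\W$, the unit vectors of the driven nodes can be completed to a real basis of $\W$ in which each vector is supported on one type. Let $W$ be the matrix with these columns. Then $CW=WC'$ and $P_aW=WP_a'$, where the $P_a'$ are diagonal projections with sum $I$. In the basis $W\otimes I$, the restriction of \eqref{sys} to $\W\otimes\R^n$ is again of the form \eqref{sys}. It has topology $C'$, the same $H$, and the same input matrices at its driven nodes; types with $P_a'=0$ are discarded. For the new network $\ell$ and $\nu$ are no larger than before, and its space $\W$ is the whole space, by minimality. By the case already proved, the restriction is controllable for almost all $(A_1,\dots,A_k)$.
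\end{proof}

The bounds \eqref{ranks} must cover the worst network with $\ell$ undriven nodes. For a given network, the following bounds can be much smaller.

\begin{theorem}\label{adapted}
Suppose that $\W=\R^N$. Let $\delta$ be the least $j\geq1$ with $Q_j=0$, let $g$ be the largest geometric multiplicity of an eigenvalue of $C$, and let $g_0=\max_{\lambda\in\CC}(N-\rank[\,\lambda I-C\ \ D\,])$. If
\[
\rank H\geq\delta+g_0,\qquad\rank B_i\geq\min\{\delta+g_0,g\}\quad\text{for every driven node }i,
\]
then \eqref{sys} is controllable for almost all $(A_1,\dots,A_k)$.
\end{theorem}
\begin{proof}
The number $\delta$ exists by Lemma \ref{points}. A nonconstant divisor $\phi$ of $\det L$ has a monomial as its leading form. So $\phi(\lambda,\dots,\lambda)$ is nonconstant and has a root $\lambda$. At $y=(\lambda,\dots,\lambda)$, the space $K(y)$ is a left eigenspace of $C$. Thus $\dim K(y)\leq g$, and for $j<\delta$
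\[
\dim(K(y)\cap Q_j)\leq g_0\leq(\delta+g_0)-1-j .
\]
For $j\geq\delta$ the intersection is zero. Hence $y$ is a $(\delta+g_0,g)$-point, and Lemma \ref{codim} applies.
\end{proof}

For instance, if $(C,D)$ is controllable, then $\delta=1$ and $g_0=0$, so any nonzero $H$ and $B_i$ will do.

The exceptional state matrices in these theorems are described by Theorem \ref{exact}. For full coupling and full inputs we can also decide from the network whether any exist. The iteration below is in the spirit of zero forcing \citep{monshi}. Put
\[
\mathcal E_0=Q_0,\qquad \mathcal E_{j+1}=\Bigl\{v\in\mathcal E_j:vC\in\sum_a\mathcal E_jP_a\Bigr\}.
\]

\begin{theorem}\label{all}
Suppose that $n\geq\nu$, that $H$ is nonsingular, and that $\rank B_i=n$ at every driven node. Then \eqref{sys} is controllable for all $(A_1,\dots,A_k)$ if and only if $\mathcal E_\ell=0$.
\end{theorem}
\begin{proof}
The sequence $\mathcal E_j$ is constant from $j=\ell$ on. By induction, every $\mathcal E_j$ contains each subspace $\mathcal E\subseteq Q_0$ with $\mathcal EC\subseteq\sum_a\mathcal EP_a$. So $\mathcal E_\ell$ is the largest such subspace. It has a real basis, because the iteration is real.

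\textbf{(Necessary part)} Let $\mathcal E_\ell\neq0$. Since $\dim\mathcal E_\ell P_a\leq n$, almost all choices of real $v_1,\dots,v_n\in\mathcal E_\ell$ are such that $v_1P_a,\dots,v_nP_a$ span $\mathcal E_\ell P_a$ for every $a$. Fix such a choice. Then there are real matrices $X_a$ with $v_iC=\sum_{a,s}(X_a)_{si}v_sP_a$ for all $i$. The nonzero vector $z=\sum_iv_i\otimes e_i$ satisfies $z(C\otimes I)=z\sum_aP_a\otimes X_a$. With $A_a=-X_aH$ we get $zF=0$ and $zG=0$, so the system is not controllable.

\textbf{(Sufficiency part)} Let $\mathcal E_\ell=0$, and let $z=\sum_iv_i\otimes e_i$ satisfy $zF=\mu z$ and $zG=0$. The span $\mathcal E$ of the $v_i$ lies in $Q_0$, because the input matrices of the driven nodes have full row rank. Moreover $z(C\otimes I)=z\sum_aP_a\otimes(\mu I-A_a)H^{-1}$, which gives $\mathcal EC\subseteq\sum_a\mathcal EP_a$. Hence $\mathcal E=0$ and $z=0$.
\end{proof}

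\subsection{Controllability in Special Network Topologies}
We first show, by means of directed combs, that the bounds \eqref{ranks} are optimal.

\begin{theorem}\label{sharp}
Let $N>\ell\geq1$ and $1\leq q\leq\lceil\ell/2\rceil$. There is a network with $N$ nodes, of which $\ell$ are undriven, such that node $1$ is driven, $\W=\R^N$, and every controllable system \eqref{sys} on this network has
\[
\rank H\geq q\qquad\text{and}\qquad\rank B_1\geq q .
\]
The network can be chosen either with two types or with $\nu=q$.
\end{theorem}
\begin{proof}
Put $s=\ell+1-q$, so that $s\geq q$. Take a directed path $1\to2\to\dots\to s$ and edges $i\to s+i$ for $i=1,\dots,q$, all of weight one. Among these $\ell+1$ nodes only node $1$ is driven. The other $N-\ell-1$ nodes are isolated and driven. The nodes $s+1,\dots,s+q$ form one type $a$. The remaining nodes either form one further type or have pairwise different types. Since $(I-P_a)Ce_i^T=e_{i+1}^T$ for $i<s$ and $P_aCe_i^T=e_{s+i}^T$ for $i\leq q$, we have $\W=\R^N$.

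Suppose that the system is controllable. Controllability is an open property. After adding a small multiple of $I$ to $A_a$, we may therefore assume that $A_a$ shares no eigenvalue with the other state matrices. Let $\xi A_a=\mu\xi$ with $\xi\neq0$. For $\alpha\in\CC^q$, put $z_{s+i}=\alpha_i\xi$ for $1\le i\leq q$, and
\[
z_q=\alpha_q\xi H(\mu I-A_{\tau(q)})^{-1},\qquad z_i=(z_{i+1}+\alpha_i\xi)H(\mu I-A_{\tau(i)})^{-1}\quad(i<q).
\]
Let all other components of $z$ be zero. Then $zF=\mu z$, and $z\neq0$ when $\alpha\neq0$. The only block of $zG$ that can be nonzero is $z_1B_1$. By Lemma \ref{pbh}, the linear map $\alpha\mapsto z_1B_1$ is injective. It factors through both $H$ and $B_1$, so both have rank at least $q$.
\end{proof}

The choice $q=\lceil\ell/2\rceil$ shows that $\theta$ cannot be lowered in either inequality of \eqref{ranks}, for any $N>\ell\geq1$. The choice $\nu=q$ shows that $\nu$ cannot be lowered.

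\begin{example}
Take the edges $1\to2$, $1\to3$, $2\to4$ with unit weights, the types $\{1,2\}$ and $\{3,4\}$, and an input at node $1$. The pair $(C,D)$ is not controllable, since $(e_2-e_3)C=0$ and $(e_2-e_3)D=0$. Nevertheless $\W=\R^4$, and $\theta=\nu=2$. By Theorems \ref{main} and \ref{sharp}, the system is controllable for almost all $(A_1,A_2)$ if $H$ and $B_1$ both have rank at least two. Otherwise it is controllable for no $(A_1,A_2)$.
\end{example}

Next we consider arbitrarily large networks for which nodes of dimension three suffice. By Remark \ref{cycle}, Corollary \ref{old} applies to these rings only if all state matrices are equal. The role of primes for rings of identical scalar nodes was found by \citet{parlangeli}.

\begin{theorem}
Let $N$ be an odd prime, and let $C$ be the adjacency matrix of the undirected ring on $\mathbb Z/N\mathbb Z$. Let only node $0$ be driven, and suppose that $\rank H\geq3$ and $\rank B_0\geq2$. If $\tau(i)=\tau(-i)$ for all $i$, then \eqref{sys} is never controllable. Otherwise it is controllable for almost all $(A_1,\dots,A_k)$.
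\end{theorem}
\begin{proof}
The matrix $C$ has the simple eigenvalue $2$, with constant eigenvector, and the double eigenvalues $2\cos(2\pi q/N)$ for $1\leq q\leq(N-1)/2$. Its eigenvectors in $Q_0$ are the multiples of the vectors $w_q=(\sin(2\pi qi/N))_i$. Thus $g=2$ and $g_0=1$. As $C$ is diagonalizable, every invariant subspace of $Q_0$ is spanned by some of the $w_q$. In particular $Q_0'$ is the space of odd vectors, those with $v(-i)=-v(i)$.

If $\tau(i)=\tau(-i)$ for all $i$, then $Q_0'$ is graded. So $\W\neq\R^N$ by \eqref{dual}, and the first assertion of Theorem \ref{main} applies.

Now let $\tau(i)\neq\tau(-i)$ for some $i$. For $v\in Q_1$, the vector $vP_{\tau(i)}$ is odd and vanishes at $-i$, so $v(i)=0$. Since $N$ is an odd prime and $i\neq0$, no $w_q$ vanishes at $i$. Hence $Q_1'=0$ and $Q_2=0$. A graded invariant subspace of $Q_0$ lies in every $Q_j$, so $\W=\R^N$. Theorem \ref{adapted} applies with $\delta\leq2$.
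\end{proof}

\section{Conclusion and future work}
The controllability criterion of \citet{ag} has been extended to all topologies and all node matrices. Under the rank bounds \eqref{ranks}, which are optimal in the worst case, the controllable subspace for almost all state matrices is $\W\otimes\R^n$, and it is found by linear algebra in dimension $N$. When the ranks meet neither the bounds of Theorem \ref{main} nor those of Theorem \ref{adapted}, the condition $\W=\R^N$ is still necessary but need not be sufficient. We have not obtained a criterion on the network alone in that range. Inner coupling matrices that vary from node to node are another natural case to study.

\end{document}
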